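# When are the minor principal components optimal for detecting sparse changes?

Claude

*Autonomous unpublished manuscript*

## Abstract

The minor (least varying) principal components have been recommended for change detection on the basis of bivariate theory and simulations. We determine when they are optimal for a change in at most $K=o(D)$ of $D$ normal means. For a uniformly drawn correlation matrix, we find the exact limiting worst-case power of the best test. The detection boundary is $C_*\{K\log(D/K)\}^{3/2}/D$ with an explicit constant $C_*\approx 5.85$. A weighted sum of squared minor projections attains it at every such sparsity. Slightly more than $K\log(D/K)$ projections in order of magnitude suffice, while no linear reduction to a smaller order of dimension has any worst-case power at the boundary. More generally, for generic eigenvectors and any regular spectrum, we give the minimax rate as an explicit function of the eigenvalues, and a necessary and sufficient condition for monitoring of the projections to attain it.

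## 1 Introduction

When principal component analysis (PCA) is used for monitoring, one has to decide which projections to keep. Kuncheva and Faithfull (2014) argued for those with the smallest variance. Tveten (2019) traced changes in bivariate normal data through the PCA rotation and proved that the minor projection usually reacts the most, above all when the change is sparse. His simulations with uniformly drawn correlation matrices showed the same tendency in higher dimensions, and Tveten and Glad (2019) built a monitoring scheme on it.

This theory compares one projection with another. It does not say whether a detector based on minor projections can compete with the best detector based on all the data. There is reason to doubt that it can. The rotation destroys the sparsity that thresholding methods exploit, and some sparse changes are nearly orthogonal to the minor axes.

To settle the matter one needs the detection limit for a sparse mean under correlation. Explicit limits are known for the identity matrix (Collier et al., 2017), diagonal matrices (Chhor et al., 2022), matrices with rapid off-diagonal decay (Hall and Jin, 2010), and equicorrelated or grouped data (Liu et al., 2021; Kotekal and Gao, 2021). Chhor et al. (2022, Section 6.5) pose the case of a general covariance matrix as an open problem. Abdalla et al. (2026) give a lower bound for arbitrary sets of shifts in terms of an optimization over priors, and show it to be of the right order under regularity conditions. The result closest to ours is that of Ingster et al. (2010) for regression with an isotropic random design, where the rate is the smaller of a chi-square rate and a thresholding rate.

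Our treatment departs from these works in three ways. First, we assume no pattern in the entries of the covariance matrix. Its eigenvectors are generic, and its condition number may grow like any power of the dimension. Secondly, the hardest changes are no longer uniformly drawn sparse vectors. They are exponentially rare sparse vectors that partly avoid the minor axes, and we determine exactly how far they can do so. Thirdly, for uniformly drawn correlation matrices and a broad class of spectra, we obtain the limiting power itself.

In brief, the minor projections are asymptotically optimal for almost all correlation matrices, constant included, even when a single mean changes. The sparsity determines how many of them to use, and thresholding adds nothing. For other spectra, optimality depends on whether an effective number of minor projections is small enough.

Section 2 sets up the problem, Section 3 treats uniformly drawn correlation matrices, and Section 4 treats general spectra and an unknown change-point. All proofs are in Appendix A.

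## 2 Problem formulation

Let $x_1,\dots,x_n\in\mathbb R^D$ be independent, with $x_i\sim N(0,\Sigma)$ for $i\le\kappa$ and $x_i\sim N(\mu,\Sigma)$ for $i>\kappa$. The positive definite matrix $\Sigma$ is known, and so is $\kappa$ until Theorem 4. Put $m=n-\kappa$, and call $m\|\mu\|^2$ the *energy* of the change. A vector is *$K$-sparse* if it has at most $K$ nonzero entries.

Let $\{\lambda_j,v_j\}$ be the normalized eigensystem of $\Sigma$. We number from the minor end, $\lambda_1\le\dots\le\lambda_D$, which reverses the order in Tveten (2019). With $\bar x$ the mean of the last $m$ observations, the *standardized projections* are
$$z_j=\sqrt{m/\lambda_j}\;v_j^\top\bar x .$$
They are independent normal variables with variance 1, and together they are sufficient for $\mu$.

Fix a level $\alpha\in(0,1)$, and let $c_\alpha=\Phi^{-1}(1-\alpha)$.

**Definition 1.** The *worst-case power* at energy $\Delta$ of a test of $\mu=0$ is the infimum of its power over all $K$-sparse $\mu$ with $m\|\mu\|^2\ge\Delta$. Its supremum over all level $\alpha$ tests is denoted by $\Pi(\Delta)$.

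All limits are taken as $D\to\infty$ with $1\le K=o(D)$. The results are expressed through
$$L=K\log\frac DK,\qquad \psi=K\log\Big(1+\frac{\sqrt D}K\Big),\qquad w(x)=\frac{\sqrt{x^2+4}-x}2 .$$
The function $w$ decreases from 1 to 0 on $[0,\infty)$ and satisfies $xw(x)=1-w(x)^2$.

**Remarks.** (i) When $\Sigma$ is random, it is drawn first. Both the test and the worst change may depend on it, so $\Pi(\Delta)$ is a random variable. Its limits below are in probability.

(ii) The number of possible supports is $e^{L+o(L)}$, and $\psi$ is the order of the energy needed when $\Sigma=I$ (Collier et al., 2017). For large $D$,
$$K=o(L),\qquad L=o(D),\qquad \psi\le\min(L,\sqrt D),\qquad L=o(\psi^2).\tag{1}$$
For the last relation, use $\psi\ge L/4$ if $K\le D^{1/4}$, and $\psi\ge\min(K,\sqrt D)\log2$ otherwise.

## 3 Results for uniformly drawn correlation matrices

Define
$$c_*=\frac{25\,\Gamma(1/4)^4}{288\pi}\approx4.77,\qquad C_*=\sqrt{3/2}\;c_*\approx5.85,\qquad t_*=c_*(L/D)^2 .$$
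The first theorem gives the best possible power, a test that attains it, and the number of projections needed.

**Theorem 1.** *Let $\Sigma$ be uniformly distributed on the $D\times D$ correlation matrices. Fix $u>0$ and let*
$$\Delta=u\,C_*\,L^{3/2}/D .$$

*(i) $\Pi(\Delta)\to\Phi(u-c_\alpha)$.*

*(ii) Let $J\le D$ and $J/L\to\infty$. The level $\alpha$ test that rejects for large values of*
$$\sum_{j=1}^Jw(\lambda_j/t_*)\,z_j^2$$
*has worst-case power tending to $\Phi(u-c_\alpha)$.*

*(iii) Let $J=o(L)$, and suppose that only $J$ linear combinations of the variables are observed. Even if these are chosen optimally given $\Sigma$, the best worst-case power tends to $\alpha$.*

The rate $L^{3/2}/D$ is always of smaller order than $\psi$, and it has no change of form at $K=\sqrt D$. A change in one mean requires energy of order $(\log D)^{3/2}/D$, compared with $\log D$ for independent variables.

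The gain is entirely due to the minor projections. Those with $\lambda_j\ge\varepsilon$ can be simulated from data with covariance $\varepsilon I$, so any test based on them needs energy of order at least $\varepsilon\psi$. On the other hand, part (iii) shows that a fixed number of minor projections is never enough in the worst case, however sensitive they are to a typical change.

## 4 Results for general spectra

Now let the eigenvalues be deterministic, and let $(v_1,\dots,v_D)$ be uniformly distributed on the orthogonal group. Write
$$\varphi(b)=-\tfrac12\{b+\log(1-b)\},\qquad 0\le b<1,$$
for the Kullback–Leibler divergence of $N(0,1-b)$ from $N(0,1)$. Let $t>0$ be the unique solution of
$$\sum_{j=1}^D\varphi(w_j^2)=L,\qquad\text{where } w_j=w(\lambda_j/t).\tag{2}$$
With $\mathbf w=(w_1,\dots,w_D)$, put
$$\Delta_*=\frac{\sqrt2\,Dt}{\|\mathbf w\|_2},\qquad r=\frac{\|\mathbf w\|_1^2}{\|\mathbf w\|_2^2},\qquad T=\frac{\sum_jw_j(z_j^2-1)}{\sqrt2\,\|\mathbf w\|_2}.$$
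The number $r$ is the effective number of projections in $T$.

Informally, a typical unit vector has squared component about $1/D$ along each axis. Among $e^L$ sparse candidates, one can find some for which this is reduced to $(1-b_j)/D$ along axis $j$, provided that $\sum\varphi(b_j)\le L$. The most harmful such reduction is $b_j=w_j^2$.

We call the spectrum *regular* if
$$\sum_{j:\,\lambda_j<t}\log^2(t/\lambda_j)=O(L).$$
This holds for every $K$ if $\lambda_j\le C(j/i)^C\lambda_i$ for $i\le j\le D/2$ and some constant $C$. Indeed, (2) shows that the number $J$ of eigenvalues below $t$ is $O(L)$, and then $t\le\lambda_{J+1}$ bounds the sum by $O(J)$. Bounded condition numbers and power laws are thus covered, also after any increase of the largest $D/2$ eigenvalues, as in factor models.

When $r$ is small, $T$ is asymptotically optimal among all tests.

**Theorem 2.** *Let the spectrum be regular and $r=o(\psi^2)$. For every fixed $u>0$,*
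$$\Pi(u\Delta_*)\to\Phi(u-c_\alpha),$$
*and the test that rejects for large $T$ attains this limit.*

The next theorem has no condition on $r$. By a *projection test* we mean any test that depends on the data only through $z_1^2,\dots,z_D^2$. It may depend on $\Sigma$ in any way. Examples are Hotelling's statistic, residual sums of squares, and maxima or thresholded sums over selected projections.

**Theorem 3.** *Let the spectrum be regular.*

*(i) The minimax rate is*
$$\Delta_{\rm opt}=\Delta_*\min(1,\psi/\sqrt r).$$
*That is, $\Pi(\Delta)\to1$ if $\Delta/\Delta_{\rm opt}\to\infty$, and $\Pi(\Delta)\to\alpha$ if $\Delta/\Delta_{\rm opt}\to0$.*

*(ii) In the same sense, the best rate among projection tests is $\Delta_*$, and $T$ attains it.*

*Hence projection tests attain the minimax rate if and only if $r=O(\psi^2)$.*

As an example, take $\lambda_j=(j/D)^\gamma$ and $K=\lceil D^\beta\rceil$ with $0\le\beta<1$. We have $w_j\asymp\min(1,t/\lambda_j)$ and $t\to0$. For $\gamma>1/2$ this gives $t\asymp(L/D)^\gamma$ and $\|\mathbf w\|_2^2\asymp L$, while $\|\mathbf w\|_2\asymp t\sqrt D$ for $\gamma<1/2$. Also, $\|\mathbf w\|_1$ is of order $Dt$ for $\gamma<1$ and of order $L$ for $\gamma>1$. We obtain the following picture.

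| Spectrum | Minimax rate | Projection tests attain it when |
|---|---|---|
| $0\le\gamma<1/2$ | $\psi$ | $\beta\ge1/2$ |
| $1/2<\gamma<1$ | $\min(\psi,\,D^{1-\gamma}L^{\gamma-1/2})$ | $\beta\ge(2-2\gamma)/(3-2\gamma)$ |
| $\gamma>1$ | $D^{1-\gamma}L^{\gamma-1/2}$ | always |

Uniformly drawn correlation matrices behave like $\gamma=2$.

Lastly, suppose that $\kappa$ is unknown. Define $\Pi_n(\Delta)$ as in Definition 1, with the infimum also taken over $1\le\kappa<n$. Liu et al. (2021) showed that an unknown location costs an iterated logarithm. Here its exact cost is a factor $\sqrt{2\log\log n}$.

**Theorem 4.** *Let the spectrum be regular, $n\to\infty$ and $r\log\log n=o(\psi^2)$. Then*
$$\Pi_n\big(c\,\Delta_*\sqrt{2\log\log n}\big)\to\begin{cases}\alpha,&0<c<1,\\ 1,&c>1.\end{cases}$$
*The same holds for a uniformly drawn correlation matrix, with $L$ in place of $r$ and $C_*L^{3/2}/D$ in place of $\Delta_*$.*

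## 5 Concluding remarks

For sparse changes in the mean, the advice to monitor minor projections is exactly optimal in the model where it was observed by simulation. For other spectra, equation (2) gives both the weights and a criterion for when the advice is right.

We have assumed that $\Sigma$ and $K$ are known. When $r$ is not of smaller order than $\psi^2$, we have found only the rate. The proofs treat $\log(D/K)$ as large, so the limits may be approached slowly. Estimated eigenvectors, and sparse changes in variances or correlations, remain to be studied.

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

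Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38.

Hansen, P. R. (2026). Correlation matrices in high dimensions: volume, spectrum, and extremes. arXiv:2608.04162.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91.

Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

Kuncheva, L. I. and Faithfull, W. J. (2014). PCA feature extraction for change detection in multidimensional unlabeled data. *IEEE Trans. Neural Netw. Learn. Syst.* 25.

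Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.

Mossel, E., Niles-Weed, J., Sun, N. and Zadik, I. (2022). A second moment proof of the spread lemma. arXiv preprint.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Tveten, M. (2019). Which principal components are most sensitive to distributional changes? arXiv:1905.06318.

Tveten, M. and Glad, I. K. (2019). Online detection of sparse changes in high-dimensional data streams using tailored projections. arXiv:1908.02029.

Venkataramanan, R., Tatikonda, S. and Barron, A. (2019). Sparse regression codes. arXiv:1911.00771.

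Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.

## A Appendix: Proofs

We prove the results of Section 4 first and deduce Theorem 1 at the end. Pairing a weighted chi-square test with a least favourable normal prior is classical (Ingster and Suslina, 2003). The main work here is to show that sparse vectors can imitate that prior, and that they can do no better.

### A.1 Preliminaries

Until Section A.5, $\Sigma$ is as in Section 4, with a regular spectrum. Let $\mathcal S$ be the set of $K$-sparse unit vectors. We write "whp" for "with probability tending to one". Put $u=\Delta/\Delta_*$ and $s_j=1-w_j^2$, so that
$$\frac{s_j}{\lambda_j}=\frac{w_j}t,\qquad \frac\Delta{Dt}=\frac{\sqrt2\,u}{\|\mathbf w\|_2}.\tag{3}$$
The function $\varphi$ is convex, with $\varphi(0)=0$ and $\varphi(b)\ge b^2/4$.

For $M\ge2$, regularity gives
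$$\sum_{j:\,\lambda_j<t/M}\log(t/\lambda_j)\le CL/\log M.\tag{4}$$
For the indices in this sum, $w_j>1/2$, so $\varphi(w_j^2)\le\frac12\log(2t/\lambda_j)\le\log(t/\lambda_j)$. For the others, $\varphi(w_j^2)\le C_Mw_j^4$. Taking $M$ large in (2) and (4) yields, for some $c_0>0$,
$$r\ge\|\mathbf w\|_2^2\ge\sum_jw_j^4\ge c_0L.\tag{5}$$

We use three standard facts.

**(F1)** For independent standard normal $\zeta_j$ and $d_j\ge0$, the sum $\sum d_j(\zeta_j^2-1)$ exceeds $2\|d\|_2\sqrt x+2\|d\|_\infty x$ with probability at most $e^{-x}$. It falls below $-2\|d\|_2\sqrt x$ with probability at most $e^{-x}$. Both are Chernoff bounds (Laurent and Massart, 2000, Lemma 1).

**(F2)** For $k\le N$, the smallest singular value of a $k\times N$ standard normal matrix is at least $\sqrt N-\sqrt k-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F3)** For $A,A'\succeq0$, the total variation distance between $N(0,I+A)$ and $N(0,I+A')$ is at most $\|A-A'\|_F$, by Pinsker's inequality. If $\|A\|_{\rm op}\to0$ and $\|A\|_F\le\sqrt2u'$ for a fixed $u'$, then every level $\alpha$ test of $N(0,I)$ against $N(0,I+A)$ has power at most $\Phi(u'-c_\alpha)+o(1)$. This follows from the Neyman–Pearson lemma and the central limit theorem.

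### A.2 The power of the weighted test

Let $f(x)=w(x)/x$ and $f_M=\min(f,M)$. The first lemma limits how well a sparse vector can avoid the minor axes.

**Lemma 5.** *(a) For deterministic $d_j\ge0$, whp*
$$\sup_{a\in\mathcal S}\Big|D\sum_jd_j(v_j^\top a)^2-\|d\|_1\Big|\le C\big(\|d\|_2\sqrt L+\|d\|_\infty L\big).$$

*(b) For every $\delta\in(0,1)$ there is an $M$, depending only on $\delta$ and the regularity constant, such that whp*
$$\inf_{a\in\mathcal S}D\,a^\top f_M(\Sigma/t)\,a\ge(1-\delta)\|\mathbf w\|_2^2 .$$

*Proof.* For fixed $a$, the vector $(v_j^\top a)_j$ has the law of $\zeta/\|\zeta\|$ with $\zeta\sim N(0,I_D)$. This direction is independent of $\|\zeta\|^2$, which has mean $D$. By Jensen's inequality, the moment generating function of $F(a)=D\sum d_j(v_j^\top a)^2$ is therefore at most that of $\sum d_j\zeta_j^2$, at every real argument. In particular, (F1) applies to $F(a)$.

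For fixed $\eta\in(0,1)$, the union of $\eta$-nets of the unit spheres on all supports can be chosen with at most $(eD/K)^K(3/\eta)^K=e^{L+o(L)}$ points. A quadratic form on a sphere is bounded in absolute value by twice its largest absolute value on a $1/4$-net. So (F1) with $x=3L$ proves (a).

For (b), take $d_j=f_M(\lambda_j/t)$. We have $1+f(\lambda_j/t)=1/s_j$. Since $f(x)\le1/x$, truncation affects only indices with $\lambda_j<t/M$, and it lowers $\log(1+f(\lambda_j/t))$ by at most $\log(t/\lambda_j)$. Markov's inequality, (2) and (4) give
$$\begin{aligned}P\big\{F(a)\le(1-\delta/2)\|\mathbf w\|_2^2\big\}&\le e^{(1-\delta/2)\|\mathbf w\|_2^2/2}\prod_j(1+d_j)^{-1/2}\\&\le\exp\big\{-L-\delta\|\mathbf w\|_2^2/4+CL/\log M\big\}.\end{aligned}$$
By (5), we can fix $M$ so that this is at most $e^{-(1+c_0\delta/8)L}$. Thus, for every fixed $\eta$, whp $F\ge(1-\delta/2)\|\mathbf w\|_2^2$ on the net.

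Finally, $d_j\le(1+M)w_j^2$, so (a) and (5) give $\sup_{\mathcal S}F\le C_M\|\mathbf w\|_2^2$ whp. As $\sqrt F$ is a seminorm, passing from the net to $\mathcal S$ lowers it by at most $\eta\sqrt{C_M}\|\mathbf w\|_2$. Taking $\eta$ small proves (b). ∎

Write $z=\theta+\zeta$ with $\zeta$ standard normal, and put
$$\Lambda=\sum_jw_j\theta_j^2=(m/t)\,\mu^\top f(\Sigma/t)\,\mu .$$
The cross term $2\sum w_j\theta_j\zeta_j$ has variance at most $4\Lambda$. Hence
$$T=T_0+\frac{\Lambda+O_P(\sqrt\Lambda)}{\sqrt2\,\|\mathbf w\|_2},$$
where $T_0$ has the null distribution. By (5) and $w_j\le1$, this distribution tends to $N(0,1)$.

Lemma 5(b) and (3) show that whp $\Lambda\ge(1-o(1))\sqrt2\,u\|\mathbf w\|_2$ for all $K$-sparse changes of energy at least $\Delta$. If $u$ is bounded away from zero, then $\Lambda\to\infty$, and uniformly over these changes
$$T\ge T_0+(1-o_P(1))\,u.\tag{6}$$

### A.3 Sparse changes can imitate a normal prior

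Take $K$ disjoint blocks of $B=\lfloor D/K\rfloor$ coordinates. Let $\pi_0$ be the law of a vector with one entry $\pm K^{-1/2}$ in each block, with independent uniform positions and signs.

The next lemma is a soft covering result in the sense of Wyner (1975), for the dependent codewords of a sparse regression code. See Venkataramanan et al. (2019) for related covering results in lossy compression. Splitting by overlap under a planted law is a known device, used for example by Mossel et al. (2022).

**Lemma 6.** *Let $G$ be an $N\times D$ standard normal matrix, with $N$ arbitrary. Let $\ell$ be the density of $N(h,\operatorname{diag}(1-b_j))$ with respect to $N(0,I_N)$, where $0\le b_j<1$. Suppose that, for a fixed $\varepsilon\in(0,1)$,*
$$\sum_j\varphi(b_j)\le(1-\varepsilon)L,\qquad\|h\|^2=o(\psi).$$
*Then $Z=\int\ell(Ga')\,\pi_0(da')$ satisfies $E|Z-1|\to0$.*

*Proof.* Let $P^*$ be the law of $(a,G)$ with density $\ell(Ga)$ with respect to the product of $\pi_0$ and the standard normal law. Under $P^*$, the density of $G$ is $Z$.

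For an independent $a'\sim\pi_0$, let $e_i\in\{0,\pm1\}$ be $K$ times the inner product of $a$ and $a'$ in block $i$. The $e_i$ are independent, with $P(e_i=1)=P(e_i=-1)=1/(2B)$. Put
$$p=K^{-1}\sum_i|e_i|,\qquad q=K^{-1}\sum_ie_i=a^\top a',\qquad p_0=1/28 .$$
Write $Z=Z_1+Z_2$, where $Z_1$ is the part of the integral with $p<p_0$. Note that $|q|\le p$ and $\sum b_j^2\le4L$.

*Small overlaps.* For fixed $a,a'$ with $|q|\le p_0$, Gaussian integration (Mehler's formula) gives
$$E\,\ell(Ga)\ell(Ga')=\prod_j(1-q^2b_j^2)^{-1/2}\exp\Big(\frac{qh_j^2}{1+qb_j}\Big)\le\exp\big(q\|h\|^2+3Lq^2\big).$$
By the Cauchy–Schwarz inequality,
$$(E^*Z_1)^2\le E\big[e^{2q\|h\|^2}\big]\;E\big[e^{6Lq^2}\mathbf 1\{|q|\le p_0\}\big].\tag{7}$$
We bound both factors using $Ee^{xKq}\le\exp\{(K/B)(\cosh x-1)\}$.

For the first factor, write $2\|h\|^2=\eta\psi$ with $\eta\to0$. Then
$$\cosh(\eta\psi/K)-1\le\tfrac12\eta^2(e^{\psi/K}-1)^2=\frac{\eta^2D}{2K^2},$$
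so this factor is at most $e^{\eta^2}$.

For the second factor, let $0\le y\le p_0$ and $x=14y\log(D/K)$. Then $e^x\le\sqrt{D/K}$, and
$$(K/B)(\cosh x-1)\le Kx^2e^x/(2B)=o(1)Ly^2$$
uniformly in $y$. Chernoff's bound gives $P(|q|\ge y)\le2e^{-13Ly^2}$. Hence the variable in the second factor is bounded in mean square. It tends to 1 in probability, because $E[Lq^2]=L/(KB)\to0$. Its mean therefore tends to 1, and (7) gives $E^*Z_1\le1+o(1)$.

*Large overlaps.* Condition on $a$. Let $\tilde g_1,\dots,\tilde g_K$ be the columns of $G$ on its support, multiplied by the signs of $a$. The other columns are standard normal and independent of these under $P^*$. For a pattern $e$ with $p\ge p_0$, put $y=(pK)^{-1/2}\sum_ie_i\tilde g_i$. Its entries are independent, with
$$y_j\sim N\big(qh_j/\sqrt p,\;1-q^2b_j/p\big).$$

Every $a'$ with this pattern satisfies $Ga'=\sqrt p\,y+\sqrt{1-p}\,\zeta$, with $\zeta$ standard normal and independent of the $\tilde g_i$. Thus $E^*[\ell(Ga')\mid a,\tilde g]=\ell_p(y)$, where $\ell_p$ is the density of $N(\sqrt p\,h,\operatorname{diag}(1-pb_j))$ with respect to $N(0,I)$. Explicitly,
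$$\log\ell_p(y)=-\frac12\sum_j\log(1-pb_j)+\sqrt p\,h^\top y-\frac p2\|h\|^2-\frac12\sum_j\frac{pb_j}{1-pb_j}(y_j-\sqrt p\,h_j)^2 .$$

Set $\delta=\varepsilon p_0/4$. The term $\sqrt p\,h^\top y$ is normal, with mean and variance at most $\|h\|^2=o(L)$. For large $D$ it exceeds $\delta L$ with probability at most $e^{-L}$.

Since $\operatorname{Var}(y_j)\ge1-pb_j$, the last sum is stochastically larger than $\sum pb_j\zeta_j^2$. By (F1), it is at least $p\sum b_j-4\delta L$ except with probability $e^{-\delta^2L}$.

There are only $3^K=e^{o(L)}$ patterns. So whp, for all patterns with $p\ge p_0$,
$$\log\ell_p(y)\le\sum_j\varphi(pb_j)+3\delta L\le p(1-\varepsilon)L+3\delta L,$$
where the last step uses convexity of $\varphi$. Each pattern has probability at most $B^{-pK}=e^{-pL+o(L)}$. Therefore whp
$$E^*[Z_2\mid a,\tilde g]\le\exp\{-\varepsilon p_0L+3\delta L+o(L)\}\to0,$$
and $Z_2\to0$ in $P^*$-probability.

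*Conclusion.* Choose events $\mathcal E$ with $P^*(\mathcal E)\to1$ on which $Z_2=o(1)$ uniformly. Since $E^*[1/Z]=1$,
$$0\le E^*\big[(Z+1/Z-2)\mathbf 1_{\mathcal E}\big]\le E^*Z_1+o(1)+1-2P^*(\mathcal E)\le o(1).$$
Hence $Z\to1$ in $P^*$-probability, and $E|Z-1|=2E^*(1-1/Z)_+\to0$. ∎

We now carry this over to the projections.

**Proposition 7.** *Fix $\delta\in(0,1)$ and suppose that $u\sqrt r=o(\psi)$. Whp there are a distribution $\pi$ on $\mathcal S$ and a matrix $A\succeq0$ with the following properties. If $a\sim\pi$ and $\mu=\sqrt{\Delta/m}\,a$, the law of $z$ given $\Sigma$ is within $o(1)$ of $N(0,I+A)$ in total variation. Moreover,*
$$\|A\|_F\le\sqrt2\,u\big\{(1+\delta)^2+C_\delta\sqrt{r/D}\big\},\qquad\|A\|_{\rm op}\le Cu/\sqrt L .$$

*Proof. Step 1: a more informative experiment.* Let $k=\lceil\eta D\rceil$, where $\eta\in(0,1)$ is fixed with $(1-\sqrt\eta)^2>1/(1+\delta)$. Let $G$ have independent standard normal rows $g_1,\dots,g_{k+5D}\in\mathbb R^D$. Generate $v_1,\dots,v_k$ by Gram–Schmidt from $g_1,\dots,g_k$, and complete the basis uniformly at random. Let $P_i$ be the projection onto the span of $v_1,\dots,v_i$.

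By (F2), whp the Gram matrix of $g_1,\dots,g_k$ is at least $DI/(1+\delta)$, and then so are its leading submatrices. Applying (F2) also to the other rows, we get whp
$$P_i\preceq\frac{1+\delta}D\sum_{j\le i}g_jg_j^\top\quad(i\le k),\qquad I\preceq\frac1D\sum_{j>k}g_jg_j^\top .$$
Consequently,
$$\Sigma^{-1}\preceq\sum_{i<k}\Big(\frac1{\lambda_i}-\frac1{\lambda_{i+1}}\Big)P_i+\frac I{\lambda_k}\preceq\frac1D\sum_j\omega_jg_jg_j^\top,\tag{8}$$
where $\omega_j=(1+\delta)/\lambda_j$ for $j\le k$ and $\omega_j=1/\lambda_k$ for $j>k$.

Consider the observations
$$Y_j=\sqrt{\Delta\omega_j/D}\;g_j^\top a+\zeta_j$$
with independent standard normal noise. By (8), there is a matrix $U$ with $\|U\|_{\rm op}\le1$, not depending on $a$, that maps the mean of $Y$ to the mean of $z$. Thus $z$ has the law of $UY+(I-UU^\top)^{1/2}\zeta'$, with $\zeta'$ an independent standard normal vector.

*Step 2: the variances.* Put $s'_j=s_j(1+\delta w_j^2)\le1$ for $j\le k$, and $s'_j=1$ for $j>k$. From $\log(1+x)\ge x-x^2/2$ we get, for $j\le k$,
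$$\varphi(1-s_j')\le\varphi(w_j^2)-\delta w_j^4/4 .$$
The right side is nonnegative for all $j\le D$. So (2) and (5) give
$$\sum_j\varphi(1-s'_j)\le(1-c_0\delta/4)L.\tag{9}$$

Let $\tau_j=\Delta\omega_js'_j/D$. Since $kw_k^4\le4L$, we have $w_k\to0$. By (3),
$$\tau_j\le\frac{\sqrt2\,u}{\|\mathbf w\|_2}\times\begin{cases}(1+\delta)^2w_j,&j\le k,\\ 2w_k,&j>k.\end{cases}$$
Using $w_k\le\|\mathbf w\|_1/k$ and (5), we obtain
$$\begin{gathered}\|\tau\|_1\le C_\delta u\sqrt r=o(\psi),\qquad\|\tau\|_\infty\le Cu/\sqrt L,\\ \|\tau\|_2\le\sqrt2\,u\big\{(1+\delta)^2+C_\delta\sqrt{r/D}\big\}.\end{gathered}\tag{10}$$

*Step 3: the prior.* Let $\ell_0$ be the density of $N(0,\operatorname{diag}(s'_j))$ with respect to $N(0,I)$. Draw $(a,G)$ from the planted law with density $\ell_0(Ga)$, and draw $Y$ as in Step 1. Let $\pi$ be the conditional law of $a$ given $G$, that is, $\pi(da)\propto\ell_0(Ga)\,\pi_0(da)$.

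Under the planted law, $Y$ has distribution $Q=N(0,I+\operatorname{diag}\tau)$. Given $Y$, the vector $Ga$ has independent normal entries, with variances $s'_j/(1+\tau_j)$ and means $h_j$ satisfying $E_Qh_j^2\le\tau_j$. Call its density with respect to the standard normal law $\ell_Y$. By Bayes' formula, the density of $(G,Y)$ with respect to the product of the standard normal law and $Q$ is
$$\int\ell_Y(Ga)\,\pi_0(da).$$

Now
$$\varphi\big(1-s'_j/(1+\tau_j)\big)\le\varphi(1-s'_j)+\tau_j/2 .$$
By (9), (10) and Markov's inequality, the assumptions of Lemma 6 hold for $\ell_Y$ on a set of $Q$-probability tending to one. The lemma holds along every sequence of values of $Y$ from these sets, and hence uniformly on them. So the planted law of $(G,Y)$ is within $o(1)$ of the product law.

In particular, the planted law of $G$ is within $o(1)$ of the standard one. It follows that, whp for a standard normal $G$, the law of $Y$ under $a\sim\pi$ is within $o(1)$ of $Q$. By Step 1 and (10), the proposition holds with $A=U\operatorname{diag}(\tau)U^\top$. ∎

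### A.4 Proofs for general spectra

*Proof of Theorem 2.* By (6), the test based on $T$ has worst-case power at least $\Phi(u-c_\alpha)-o(1)$ whp. Conversely, $r=o(\psi^2)$ implies $r=o(D)$, and worst-case power is at most average power under $\pi$. Proposition 7 and (F3) give $\Pi\le\Phi((1+\delta)^2u-c_\alpha)+o(1)$ whp. Let $\delta\to0$. ∎

*Proof of Theorem 3(i).* If $\Delta/\Delta_{\rm opt}\to0$, then $u\to0$ and $u\sqrt r=o(\psi)$. Since $r\le D$, Proposition 7 gives $\|A\|_F\to0$, so $\Pi\to\alpha$.

Now let $\Delta/\Delta_{\rm opt}\to\infty$. If $u\to\infty$, we use (6). Passing to subsequences, we may therefore assume that $u$ is bounded and $u\sqrt r/\psi\to\infty$. Then $\psi=o(\sqrt r)$. By (1) and $r\le D$, this implies $L=o(r)$, $K=o(\sqrt D)$ and $K=o(\psi)$. Lemma 5(a) and (5) give whp
$$D\,a^\top w(\Sigma/t)\,a=(1+o(1))\|\mathbf w\|_1\quad\text{uniformly on }\mathcal S.\tag{11}$$

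Following the idea of Hall and Jin (2010) and Collier et al. (2017), we transform the data and then threshold. Let
$$y=\Big(\frac{mD}{2t\|\mathbf w\|_1}\Big)^{1/2}w(\Sigma/t)\,\bar x=\nu+\xi,\qquad\xi\sim N(0,\Omega).$$
Since $w_j^2\lambda_j\le tw_j$, we have $\|\Omega\|_F^2\le D^2/(4r)$, and (11) gives $\Omega_{ii}\le1$. With $\mathcal D$ the support of $\mu$, (11) also gives
$$\sum_{i\in\mathcal D}\nu_i^2\ge\frac{(\mu^\top\nu)^2}{\|\mu\|^2}\ge\frac{u\sqrt{2r}}8 .\tag{12}$$

Put $\vartheta=\sqrt{8\psi/K}$, $\rho(x)=(|x|-\vartheta)_+^2$ and $H(y)=\sum_i\rho(y_i)$. As $\rho$ is even, its Hermite expansion has no linear term. It follows that
$$\operatorname{Var}\rho(\xi_i)\le\tfrac12\Omega_{ii}^2\,E\rho''(\xi_i)^2\le2\Omega_{ii}^2e^{-\vartheta^2/2},$$
and that the correlation of $\rho(\xi_i)$ and $\rho(\xi_l)$ is at most the squared correlation of $\xi_i$ and $\xi_l$. Since $e^{-\vartheta^2/2}\le K^4/D^2$,
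$$\operatorname{Var}H(\xi)\le2\|\Omega\|_F^2K^4/D^2\le K^4/r=o(\psi^2).$$
So the convex acceptance region $\mathcal A=\{H\le EH(\xi)+\psi\}$ has null probability tending to one.

Under a change, write $\nu=c\nu^0$ with $\sum_{\mathcal D}(\nu_i^0)^2=22\psi$. By (12), $c\to\infty$ uniformly. Since $\rho(x)\ge x^2/2-\vartheta^2$, we have $\sum_{\mathcal D}\rho(\nu^0_i)\ge3\psi$. Convexity and evenness of $\rho$ give
$$\tfrac12\{H(\nu^0+\xi)+H(\nu^0-\xi)\}\ge H(\xi)-\sum_{i\in\mathcal D}\rho(\xi_i)+3\psi .$$
The subtracted sum has mean at most $K=o(\psi)$. Thus whp at least one of $\nu^0\pm\xi$ lies outside $\mathcal A$, and by symmetry $P(\nu^0+\xi\in\mathcal A)\le1/2+o(1)$.

The normal measure of a translated convex set is a log-concave function of the translation (Prékopa, 1973). Comparing the translations $0$, $\nu^0$ and $c\nu^0$ gives $P(c\nu^0+\xi\in\mathcal A)\le(2/3)^c\to0$. ∎

*Proof of Theorem 3(ii).* For $u\to\infty$, use (6). For $u\to0$, we first find one sparse change for which $\sum_j\theta_j^4$ is small.

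Use the planted law of $(a,G)$ from Proposition 7, with $\delta=1/2$. By (9) and Lemma 6 with $h=0$, the law of $G$ is within $o(1)$ of the standard one. This needs no condition on $r$. Given $a$, the rows are independent with $g_j\sim N(0,I-(1-s'_j)aa^\top)$.

Let $\mathcal E_j$ be the event that the Gram matrix of $g_1,\dots,g_j$ is at least $DI/2$. These events decrease in $j$, and $\mathcal E_k$ holds whp. For $j\le k$,
$$v_j^\top a=\frac{a^\top(I-P_{j-1})g_j}{\|(I-P_{j-1})g_j\|},$$
and the squared denominator is at least $D/2$ on $\mathcal E_k$. Put $p=a^\top P_{j-1}a$. Given $a$ and the earlier rows, the numerator is centred normal with variance
$$(1-p)-(1-s'_j)(1-p)^2\le p+s'_j .$$
On $\mathcal E_{j-1}$ we have $p\le(2/D)\sum_{i<j}(g_i^\top a)^2$. This bound has second moment at most $Cs_j^2$, because $s'_i\le2s_j$ for $i\le j$. Hence
$$E^*\big[(v_j^\top a)^4\mathbf 1_{\mathcal E_k}\big]\le Cs_j^2/D^2 .$$
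The same holds for $j>k$. There $s_j\ge1/2$, and $v_j$ is conditionally uniform on the unit sphere of a space of dimension at least $D/2$.

With $\theta_j=\sqrt{\Delta/\lambda_j}\,v_j^\top a$, (3) now gives $E^*[\mathbf 1_{\mathcal E_k}\sum\theta_j^4]\le Cu^2$. So whp there is an $a\in\mathcal S$ with $\sum\theta_j^4\le u$, under the planted law and therefore also under the original law.

The power of a projection test at this change is unaffected if the $\theta_j$ are given independent random signs. The resulting mixture has chi-square divergence
$$\prod_j\cosh(\theta_j^2)-1\le e^{u/2}-1\to0$$
from the null law. Hence the power is at most $\alpha+o(1)$. ∎

*Proof of Theorem 4 for regular spectra.* Here $u=c\sqrt{2\log\log n}$. By (1) and (5), $\log\log n=o(L)$.

Let $c>1$, and choose $\delta>0$ with $(1+\delta)^2<c$. Compute $T$ from the last $m'$ observations for each of the $O(\log n)$ values $m'=\lceil(1+\delta)^i\rceil\le n$. Reject if any of these statistics exceeds $(1+\delta)\sqrt{2\log\log n}$. By (F1) with $x=(1+\delta)\log\log n$, the level tends to zero. Under a change, some $m'$ lies in $[m/(1+\delta),m]$, and (6) shows that the power tends to one uniformly.

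Let $c<1$. Put $M=\lceil\log n\rceil$ and consider $m=M^l$ for $l=1,\dots,N$, where $N$ is the largest integer with $M^N<n$. Then $\log N\sim\log\log n$. Let $e_l\in\mathbb R^n$ be the normalized indicator of the last $M^l$ times. Let $e'_l$ be the normalized indicator of these times with the last $M^{l-1}$ removed.

For $m=M^l$, use the prior of Proposition 7, which does not depend on $m$. The law of the whole whitened sample is then within $o(1)$ of $N(0,I+e_le_l^\top\otimes A)$. By (F3), replacing $e_l$ with $e'_l$ costs at most $\sqrt{2/M}\,\|A\|_F=o(1)$ in total variation.

The $e'_l$ are orthogonal. So the likelihood ratios $R_1,\dots,R_N$ of these modified laws are independent and identically distributed under the null law. Under its own alternative, $\log R_l$ has mean at most $\|A\|_F^2/4$ and variance $\|A\|_F^2/2$. If $\delta$ in Proposition 7 is small enough, there is thus an $\varepsilon>0$ such that $R_l\le N^{1-\varepsilon}$ whp under that alternative.

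Under the null law, the variables $R_l\mathbf 1\{R_l\le N^{1-\varepsilon}\}$ therefore have mean $1-o(1)$ and variance at most $N^{1-\varepsilon}$. It follows that $E|N^{-1}\sum_lR_l-1|\to0$. The uniform mixture over $l$ is within $o(1)$ of the null law, and $\Pi_n\to\alpha$. ∎

### A.5 Proofs for uniformly drawn correlation matrices

Let $N=D+1$ and $W=XX^\top/N$, where $X$ is a $D\times N$ standard normal matrix. Put $R=\operatorname{diag}(W)^{1/2}$. The matrix $\Sigma=R^{-1}WR^{-1}$ has density proportional to $(\det\Sigma)^{(N-D-1)/2}=1$ on the correlation matrices (Muirhead, 1982, Theorem 5.1.3; see also Hansen, 2026, Proposition 4). By (F1), $\|R-I\|_{\rm op}\to0$ in probability.

In this section $\lambda_j$, $t$, $\mathbf w$, $r$ and $\Delta_*$ refer to $W$. Its eigenvectors are uniformly distributed and independent of its eigenvalues. The eigenvalues have density proportional to
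$$\prod_{i<j}|\lambda_i-\lambda_j|\;e^{-N\sum_j\lambda_j/2}.$$
We need their distribution near zero on a scale that may contain only about $\log D$ of them. We obtain it by the loop equation method (see Johansson, 1998).

**Lemma 8.** *Let $F$ be continuous on $(0,\infty)$. Suppose that $F(x)=O(\log^2x)$ as $x\to0$, and that $xF(x)$ has a finite limit as $x\to\infty$. For fixed $c>0$ and $t_c=c(L/D)^2$,*
$$\frac1L\sum_jF(\lambda_j/t_c)\to\frac{\sqrt c}\pi\int_0^\infty F(x)\,x^{-1/2}\,dx\quad\text{in probability}.$$

*Proof.* For $x>0$, put $y_j=x/(\lambda_j+x)$ and $S=\sum y_j$. Let $g$ be a smooth function. Integrate by parts in the eigenvalue density with the vector field whose components are $(1-y_j)g(S)$. Component $j$ vanishes at $\lambda_j=0$, so there are no boundary terms, and
$$E\Big[g(S)\Big\{S^2+NxS-NxD+\sum_jy_j^2\Big\}\Big]=2E\Big[g'(S)\sum_j(1-y_j)y_j^2\Big].$$
Let $S_0$ be the positive root of $S_0^2+NxS_0=NxD$. Taking $g=1$ and using Jensen's inequality gives $ES\le S_0\le\sqrt{NDx}$. Taking $g(S)=S-S_0$ gives
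$$E\big[(S-S_0)^2(S+S_0)\big]\le2ES+E\big[|S-S_0|S\big]\le\tfrac52S_0+\tfrac12E\big[(S-S_0)^2S\big].$$
Hence $E(S-S_0)^2\le5/2$.

As $x\to0$ we have $S_0\sim D\sqrt x$. This proves the lemma for $F(x)=y/(x+y)$, for every $y>0$. The functions $(1+x)/(x+y)$ span a dense subspace of $C[0,\infty]$, since their derivatives in $y$ at $y=1$ give all powers of $1/(1+x)$. So the lemma holds whenever $(1+x)F(x)\in C[0,\infty]$.

Finally, the expected number of eigenvalues below $x$ is at most $2ES\le2\sqrt{NDx}$. The terms with $\lambda_j\le\varepsilon t_c$ therefore contribute $O(\sqrt\varepsilon\log^2\varepsilon)$ in expectation. This allows the stated singularity at zero. ∎

*Proof of Theorem 1 and the last claim of Theorem 4.* Integration by parts and the substitution $x=(1-w^2)/w$ give, with $\mathrm B$ the beta function,
$$\int_0^\infty\frac{\varphi(w(x)^2)}{\sqrt x}\,dx=2\int_0^1\frac{w^{5/2}}{\sqrt{1-w^2}}\,dw=\mathrm B\big(\tfrac74,\tfrac12\big)=\frac\pi{\sqrt{c_*}},$$
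$$\int_0^\infty\frac{w(x)^2}{\sqrt x}\,dx=4\int_0^1\sqrt{w(1-w^2)}\,dw=\frac43\,\mathrm B\big(\tfrac74,\tfrac12\big).$$
The left side of (2) is increasing in $t$. So Lemma 8 gives, in probability,
$$t\sim t_*,\qquad\|\mathbf w\|_2^2\sim\tfrac43L,\qquad\Delta_*\sim C_*L^{3/2}/D .$$
It also shows that whp $\|\mathbf w\|_1\le CL$ and the spectrum is regular with a fixed constant. Thus $r\asymp L=o(\psi^2)$ by (1). The preceding results hold along every sequence of such spectra, so they apply to $W$ conditionally on its eigenvalues.

Multiplying the data by $R$ turns covariance $\Sigma$ into $W$. It preserves supports and changes all energies by a factor $1+o(1)$. Part (i) therefore follows from Theorem 2, and the last claim of Theorem 4 follows from its first.

For (iii), use the prior of Proposition 7 for $W$, at energy $2\Delta$. Given $J$ linear combinations of the variables, a sufficient statistic is the projection of the whitened mean onto a subspace of dimension at most $J$. The compression of $A$ to any such subspace has Frobenius norm at most
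$$\sqrt J\,\|A\|_{\rm op}=O(\sqrt{J/L})\to0 .$$
By (F3), the power is at most $\alpha+o(1)$, simultaneously for all subspaces and tests.

For (ii), we must transfer Lemma 5(b) from the eigenvectors of $W$ to those of $\Sigma$. Put $Y=(I+W/t)^{-1}$. With $o(1)$ denoting matrices whose operator norm tends to zero in probability,
$$(I+\Sigma/t)^{-1}=R(R^2+W/t)^{-1}R=RY^{1/2}\{I+o(1)\}Y^{1/2}R .$$
For each fixed $i\ge1$ it follows that
$$(I+\Sigma/t)^{-i}=RY^{1/2}\{Y^{i-1}+o(1)\}Y^{1/2}R .$$
Let $F$ be continuous with compact support in $[0,\infty)$. Approximating $(1+x)F(x)$ uniformly by polynomials in $1/(1+x)$ gives
$$F(\Sigma/t)=R\big\{F(W/t)+Y^{1/2}\,o(1)\,Y^{1/2}\big\}R.\tag{13}$$
Since $1/(1+x)\le w(x)$, Lemma 5(a) gives $\sup_{\mathcal S}D\,a^\top Ya\le CL$ whp.

Given $\delta$, take $M$ from Lemma 5(b). As $(1+x)f_M(x)\to0$ at infinity, for any $\varepsilon>0$ we can choose $F$ as above with
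$$0\le F\le f_M\le F+\varepsilon/(1+x).$$
The vector $Ra$ is $K$-sparse whenever $a$ is. For small $\varepsilon$, Lemma 5(b) and (13) therefore give whp
$$\inf_{a\in\mathcal S}D\,a^\top F(\Sigma/t)\,a\ge(1-2\delta)\|\mathbf w\|_2^2.\tag{14}$$

By the Courant–Fischer theorem, corresponding eigenvalues of $\Sigma$ and $W$ agree up to a uniform factor $1+o(1)$. By Lemma 8, only $O(L)$ eigenvalues of $\Sigma/t$ lie below the upper end of the support of $F$. So (14) involves only the first $J$ projections.

Moreover, $|d\log w(x)/d\log x|\le1$, so the weights in (ii) equal $(1+o(1))w_j$ uniformly for $j\le J$. Their Euclidean norm tends to infinity and is at most $(1+o(1))\|\mathbf w\|_2$. The argument for (6) now applies with (14) in place of Lemma 5(b). It gives worst-case power at least $\Phi((1-2\delta)u-c_\alpha)-o(1)$ whp. Letting $\delta\to0$ and using (i) proves (ii). ∎
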